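\documentclass[12pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[hmargin=28mm,vmargin=32mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\dl}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}

\title{Conditional Validity of Metric Conformal Prediction\\via Disjoint Subsamples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qiu, Yao and Yu proved that conformal prediction sets built from the conditional expected local radius and an honest random forest are asymptotically conditionally valid. Their argument uses a maximal inequality for U-processes of growing order to control the forest over all covariates, centers and radii. We give a short, self-contained proof that needs no such control. Coverage depends on the forest only through its values at the sample points. At those points, Jensen's inequality replaces the forest by independent trees grown on disjoint subsamples, at most one of which has seen any given point, and Hoeffding's lemma then applies. The proof dispenses with the entropy condition on metric balls and gives a polynomial bound on the coverage error at every covariate value.
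\end{abstract}

\noindent\textbf{Keywords:} Conditional validity, Conformal prediction, Honest forest, Metric space, Subsampling

\section{Introduction}\label{sec:introduction}

Conformal prediction converts a fitted score into a set $\hat C_{1-\alpha}(X_0)$ that covers a new response $Y_0$ with probability at least $1-\alpha$ \citep{vovk2005}. This probability is an average over the covariate $X_0$, and no informative method achieves the same guarantee given $X_0$ for all distributions \citep{lei2014}. Under regularity conditions one can instead aim for
\begin{equation}\label{eq:validity}
\PP\bigl\{Y_0\in\hat C_{1-\alpha}(X_0)\mid X_0\bigr\}=1-\alpha+o_p(1).
\end{equation}
\citet{cwz2021} and \citet{izbicki2022} obtained \eqref{eq:validity} by using an estimated conditional rank as the score. \citet{laplante2026} bounded the coverage error of such scores by the error of the estimated conditional distribution function. For a particular method, the work lies in showing that the estimated rank is consistent.

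For responses in a metric space, \citet{zhou2025} did this for a score based on distance profiles and local linear smoothing. \citet{qiu2026} proposed the conditional expected local radius (CELR), estimated by a version of the distributional random forest of \citet{cevid2022}. Their main result, Theorem~8 of that paper, is \eqref{eq:validity} for this procedure. The difficulty is that the training sample is used twice: the forest estimates CELR, and the same forest then averages indicators of the fitted radii at its own training points. As they describe it, their proof resolves this dependence by uniform convergence. It combines a discretization of the covariate space, an entropy condition on metric balls, and a maximal inequality for U-processes of growing order, and then transfers the uniform bound from distance profiles to radii and ranks. We know of no other proof of the theorem.

We prove the theorem directly, under a subset of its hypotheses. The argument is simpler in three ways.
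\begin{enumerate}
\item[(1)] \emph{Finitely many evaluation points.} A score involves the fitted radius at only $n+1$ points. We bound a maximum over these points, so neither a discretization of the forest nor an entropy condition is needed.
\item[(2)] \emph{Independent trees.} By Jensen's inequality it suffices to treat trees grown on disjoint subsamples. A training point belongs to at most one of these, so its reuse affects only one term of an average of independent bounded variables. Hoeffding's lemma takes the place of U-process theory.
\item[(3)] \emph{One estimate for both stages.} The resulting bound, Theorem~\ref{thm:sample}, concerns a single fixed function. We apply it once for the radii and once for their ranks.
\end{enumerate}

The ingredients have precedents. Writing a U-statistic as an average over disjoint blocks is due to \citet[Section~5]{hoeffding1963}. His inequalities were applied to forests by \citet{athey2019}, and \citet{ritzwoller2024} treated forests at many query points simultaneously. Subsampled ensembles are known to be insensitive to a single observation \citep{elisseeff2005}. The idea closest to ours is that of \citet{cnss2021} and \citet{chen2022}, who used this stability in place of entropy conditions to justify sample reuse in semiparametric estimation. Our leaf bound follows the approach of \citet{meinshausen2006} and \citet{wager2018}; see also \citet{bettinger2026}. The final calibration step is a quantitative form of Lemma~1 and Theorem~3 in the arXiv version of \citet{cwz2021}. We prove each of these facts in the form required, and use no result of \citet{qiu2026}.

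Section~\ref{sec:elr} records an integral formula for the expected local radius, and Section~\ref{sec:method} recalls the procedure. Section~\ref{sec:theory} states the assumptions and results, and Section~\ref{sec:discussion} discusses their scope. All proofs are in the supplementary material at the end of the paper.

\section{Expected local radius}\label{sec:elr}

Fix $\beta\in(0,1]$. For the distribution function $G$ of a nonnegative random variable, let $G^{-1}(\tau)=\inf\{r\ge0:G(r)\ge\tau\}$ and
\[
\mathcal R_\beta(G)=\frac1\beta\int_0^\beta G^{-1}(\tau)\,\dl\tau .
\]
If $G$ is the distribution function of the distance from a random object to a point $\omega$, this is the expected local radius (ELR) at $\omega$, also known as the $L^1$ distance to a measure \citep{chazal2011,brecheteau2019}. We need only the following form of its well-known stability.

\begin{proposition}[Integral form of ELR]\label{prop:elr}
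We have $\mathcal R_\beta(G)=\int_0^\infty\{1-G(r)/\beta\}_+\,\dl r$. Hence, if $G_1$ and $G_2$ have finite means,
\[
|\mathcal R_\beta(G_1)-\mathcal R_\beta(G_2)|\le\frac1\beta\int_0^\infty|G_1(r)-G_2(r)|\,\dl r .
\]
\end{proposition}

Because the bound is an integral, expected errors can be estimated one radius at a time.

\section{ELR-based conformal prediction}\label{sec:method}

This section restates the construction of \citet{qiu2026}.

\subsection{The oracle score}

Let $Z=(X,Y)$ be a random element of $\mathcal X\times\Omega$, with $\mathcal X=[0,1]^p$ and $(\Omega,d)$ Polish, and fix a regular conditional law of $Y$ given $X$. The conditional distance profile, the CELR, and its conditional distribution function are
\begin{gather*}
F_x(\omega,r)=\PP\{d(Y,\omega)\le r\mid X=x\},\qquad
R_\beta(\omega\mid x)=\mathcal R_\beta\{F_x(\omega,\cdot)\},\\
S(u\mid x)=\PP\{R_\beta(Y\mid X)\le u\mid X=x\}.
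\end{gather*}
They define the oracle set $C^*_{1-\alpha}(x)=\{\omega:S(R_\beta(\omega\mid x)\mid x)\le1-\alpha\}$.

The data $Z_i=(X_i,Y_i)$, $1\le i\le2n$, are independent copies of $Z$. We label them so that the first $n$ are used for training and the last $n$ for calibration. The test point $Z_0=(X_0,Y_0)$ is independent of the data, and $Y_0$ given $X_0$ follows the conditional law fixed above. \citet{qiu2026} take $X_0$ to be distributed as $X$. We allow $X_0$ any law on $\mathcal X$, including a point mass, since this requires no extra work.

\subsection{Forest estimation and calibration}

A tree is a measurable function of a subsample $(Z_j)_{j\in J}$, where $J\subset\{1,\ldots,n\}$ has size $s_n$, and of an independent randomization $\xi$. It partitions $\mathcal X$ into boxes by recursive axis-parallel splits and reserves a set $I\subset J$ for estimation. Let $A(x)$ be the leaf containing $x$, and let $I(x)=\{j\in I:X_j\in A(x)\}$. As in the theory of \citet{qiu2026}, we use the infinite forest, whose weights are
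\begin{equation}\label{eq:weights}
w_j(x)=\E_{J,\xi}\left[\frac{\I\{j\in I(x)\}}{|I(x)|}\right],\qquad j=1,\ldots,n .
\end{equation}
Here $J$ is uniformly distributed and the data are held fixed. The weights are nonnegative and sum to one. \citet{qiu2026} choose splits by maximum mean discrepancy, but the splitting criterion plays no role below.

The estimators are
\begin{gather*}
\hat F_x(\omega,r)=\sum_{j=1}^nw_j(x)\,\I\{d(Y_j,\omega)\le r\},\qquad
\hat R_\beta(\omega\mid x)=\mathcal R_\beta\{\hat F_x(\omega,\cdot)\},\\
\hat S(u\mid x)=\sum_{j=1}^nw_j(x)\,\I\{\hat R_\beta(Y_j\mid X_j)\le u\}.
\end{gather*}
For $0\le i\le2n$, abbreviate
\[
R_i=R_\beta(Y_i\mid X_i),\quad \hat R_i=\hat R_\beta(Y_i\mid X_i),\quad
U_i=S(R_i\mid X_i),\quad \hat S_i=\hat S(\hat R_i\mid X_i).
\]
Let $\hat Q_{1-\alpha}$ be the $\lceil(1-\alpha)(n+1)\rceil$th smallest of $\hat S_{n+1},\ldots,\hat S_{2n}$, or $+\infty$ if this index exceeds $n$. The prediction set is
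\[
\hat C_{1-\alpha}(x)=\bigl\{\omega\in\Omega:\hat S(\hat R_\beta(\omega\mid x)\mid x)\le\hat Q_{1-\alpha}\bigr\}.
\]

\section{Theoretical guarantees}\label{sec:theory}

Call a sequence \emph{polynomially small} if it is at most $Cn^{-c}$ for constants $C,c>0$ that depend neither on $n$ nor on the law of $X_0$.

\subsection{Consistency of the forest at the sample points}

The first two assumptions concern the trees and the covariates.

\begin{assumption}[Forest regularity]\label{ass:forest}
There are constants $\rho\in(0,1)$, $\pi\in(0,1]$, $\phi\in(0,0.2]$ and $\kappa\in\mathbb N$ for which the following hold.
\begin{itemize}
\item[(P1)] (Subsampling) The subsample size satisfies $s_n\asymp n^\rho$.
\item[(P2)] (Honesty) The set $I$ is a random half of $J$, chosen independently of the data. The splits do not use the responses $(Y_j)_{j\in I}$.
\item[(P3)] (Random split) Given the splits above an internal node, each coordinate has probability at least $\pi/p$ of being cut at that node.
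\item[(P4)] (Regularity) Each child holds at least a fraction $\phi$ of its parent's estimation points, and each leaf holds between $\kappa$ and $2\kappa-1$ estimation points.
\end{itemize}
\end{assumption}

\begin{assumption}[Bounded covariate density]\label{ass:density}
The law of $X$ has a density $f$ with $0<f_-\le f\le f_+<\infty$ on $\mathcal X$.
\end{assumption}

The conditioning in (P3) spells out the usual meaning of the random-split condition. Without it, a tree could draw one coordinate at the root and never cut another.

\begin{proposition}[Leaf shrinkage]\label{prop:leaf}
Under Assumptions~\ref{ass:forest} and~\ref{ass:density}, the sequence $\ell_n=\sup_{x\in\mathcal X}\E\{\diam A(x)\}$ is polynomially small.
\end{proposition}

The supremum is outside the expectation, so this is a statement about one tree at one fixed point. The next result passes from there to the whole forest at its own training points.

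\begin{theorem}[Consistency at the sample points]\label{thm:sample}
Let $g:(\mathcal X\times\Omega)^2\to[0,1]$ be measurable, and suppose that $h(z,x)=\E\{g(z,Z)\mid X=x\}$ is $L$-Lipschitz in $x$ for every $z$. Put $N=\lfloor n/s_n\rfloor$. Under Assumption~\ref{ass:forest},
\[
\E\max_{0\le i\le n}\Bigl|\sum_{j=1}^nw_j(X_i)\,g(Z_i,Z_j)-h(Z_i,X_i)\Bigr|
\le\varepsilon_n:=L\ell_n+\frac1N+\sqrt{\frac{\log(2n+2)}{2N}} .
\]
\end{theorem}

The three terms are the bias of a tree, the cost of reusing a training point, and the stochastic error. Since $N\asymp n^{1-\rho}$, Proposition~\ref{prop:leaf} shows that $\varepsilon_n$ is polynomially small when Assumption~\ref{ass:density} also holds. No condition is placed on the complexity of the family of functions $g(z,\cdot)$.

\subsection{Asymptotic conditional validity}

The remaining assumptions concern the conditional law of the response. We use a single constant $L$ for all Lipschitz conditions.

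\begin{assumption}[Lipschitz continuity]\label{ass:lipschitz}
For all $\omega\in\Omega$ and $r\ge0$, the map $x\mapsto F_x(\omega,r)$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Orlicz integrability]\label{ass:tail}
For some $\omega_0\in\Omega$ and $K_0,\nu>0$,
\[
\sup_{x\in\mathcal X}\E\bigl[\exp\{(d(Y,\omega_0)/K_0)^\nu\}\mid X=x\bigr]\le2 .
\]
\end{assumption}

\begin{assumption}[Score continuity]\label{ass:score}
The function $S(u\mid x)$ is $L$-Lipschitz in $u\in\mathbb R$ for each $x$, and $L$-Lipschitz in $x$ for each $u$.
\end{assumption}

These are Assumptions~3, 5 and~6 of \citet{qiu2026}. Continuity of the distribution function $S(\cdot\mid x)$ includes continuity at zero, as it must: a constant response is covered with probability one.

\begin{theorem}[Asymptotic conditional validity]\label{thm:main}
Fix $\alpha\in(0,1)$ and $\beta\in(0,1]$. Under Assumptions~\ref{ass:forest}--\ref{ass:score}, there are $C,c>0$ such that, for every law of $X_0$,
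\begin{equation}\label{eq:oracle}
\PP\bigl\{Y_0\in\hat C_{1-\alpha}(X_0)\,\triangle\,C^*_{1-\alpha}(X_0)\bigr\}\le Cn^{-c},
\end{equation}
where $\triangle$ denotes symmetric difference. Consequently, both for $\mathcal F=\sigma(X_0)$ and for $\mathcal F=\sigma(X_0,Z_1,\ldots,Z_{2n})$,
\begin{equation}\label{eq:main}
\E\Bigl|\PP\bigl\{Y_0\in\hat C_{1-\alpha}(X_0)\mid\mathcal F\bigr\}-(1-\alpha)\Bigr|\le Cn^{-c}.
\end{equation}
In particular, \eqref{eq:validity} holds.
\end{theorem}

When $X_0$ is distributed as $X$, this gives Theorem~8 of \citet{qiu2026}, whether or not the coverage probability there is also conditioned on the data. When $X_0$ is a point mass, it bounds the coverage error at each covariate value with the same constants. Three of their hypotheses are not used: the entropy condition (their Assumption~4), symmetry of the trees, and the restriction of split thresholds to observed values.

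\begin{remark}
The entropy condition bounds the $L_2$ covering numbers of the ball indicators uniformly over probability measures on $\Omega$. It fails in every infinite-dimensional Hilbert space. Indeed, if $e_1,\ldots,e_q$ are orthonormal and $K\subset\{1,\ldots,q\}$, the closed ball with center $\sum_{i\in K}e_i$ and radius $|K|^{1/2}$ contains $e_i$ exactly when $i\in K$. Under the uniform law on these vectors, the covering number at radius $1/4$ therefore diverges with $q$. Theorem~\ref{thm:main} places no restriction on the Polish space $\Omega$.
\end{remark}

\section{Discussion}\label{sec:discussion}

Reusing a subsampled forest on its training data does not call for uniform convergence. An exponential bound at a fixed point suffices, because each observation enters only a small fraction of the trees. The definition of CELR is used only to deduce that $\max_{0\le i\le n}|\hat R_i-R_i|$ is small, so the rest of the proof applies to other scores with this property whose conditional distribution satisfies Assumption~\ref{ass:score}.

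We have not optimized the exponent $c$ in Theorem~\ref{thm:main}. The uniform rates in Theorems~5--7 of \citet{qiu2026} are separate statements about the estimators, which our argument bypasses and does not reprove.

\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\theHsection}{S.\arabic{section}}
\renewcommand{\theHequation}{S.\arabic{equation}}

\section*{Supplementary material}

Beyond elementary probability, we quote only Hoeffding's lemma \citep{hoeffding1963}: if $T$ takes values in $[0,1]$, then $\E e^{\lambda(T-\E T)}\le e^{\lambda^2/8}$ for all real $\lambda$.

\section{Proof of Proposition~\ref{prop:elr}}

Since $G^{-1}(\tau)>r$ exactly when $G(r)<\tau$, Tonelli's theorem gives
\[
\int_0^\beta G^{-1}(\tau)\,\dl\tau=\int_0^\infty\!\!\int_0^\beta\I\{G(r)<\tau\}\,\dl\tau\,\dl r=\int_0^\infty\{\beta-G(r)\}_+\,\dl r .
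\]
The inequality follows because the positive part is $1$-Lipschitz.\qed

\section{Proof of Proposition~\ref{prop:leaf}}

Let $m=|I|\asymp n^\rho$, let $\mu$ be the law of $X$, and let $\mu_m$ be the empirical law of $(X_j)_{j\in I}$. Divide $\mathcal X$ into $q^p$ congruent cubes $H$. Every box $A\subset\mathcal X$ lies between two unions of cubes whose $\mu$-masses differ by at most $2pf_+/q$, so
\[
|\mu_m(A)-\mu(A)|\le D:=\sum_H|\mu_m(H)-\mu(H)|+2pf_+/q .
\]
Each term of the sum has mean at most $m^{-1/2}$. With $\zeta=1/(4p+4)$ and $q=\lceil m^{2\zeta}\rceil$, this gives $\E D=O(m^{-2\zeta})$. Let $k$ be the largest integer with $\phi^k\ge m^{-\zeta}$, so that $k\asymp\log n$. By Markov's inequality, the event $\mathcal E=\{D\le\phi^k/2\}$ satisfies $\PP(\mathcal E^c)=O(m^{-\zeta})$.

Take $n$ so large that $m^{1-\zeta}\ge2\kappa$. By (P4), every node $A$ of depth at most $k$ has $\mu_m(A)\ge\phi^k$. Such a node is therefore not a leaf, and on $\mathcal E$ it satisfies $1/2\le\mu(A)/\mu_m(A)\le3/2$. Hence, on $\mathcal E$, either child $A'$ of a node $A$ of depth less than $k$ has
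\[
\frac{\vol(A')}{\vol(A)}\ge\frac{f_-}{f_+}\,\frac{\mu(A')}{\mu(A)}\ge\frac{\phi f_-}{3f_+}=:\eta .
\]
As this holds for both children, the split multiplies the length of the side being cut by at most $1-\eta$.

Fix $x$, and let $k_j$ count the cuts of coordinate $j$ among the first $k$ splits on the path to $A(x)$. On $\mathcal E$, the $j$th side of $A(x)$ has length at most $(1-\eta)^{k_j}$. Conditioning on successive splits and using (P3) gives $\E(1-\eta)^{k_j}\le(1-\eta\pi/p)^k$. Thus
\[
\E\{\diam A(x)\}\le p\,(1-\eta\pi/p)^k+\sqrt p\;\PP(\mathcal E^c).
\]
The right side does not depend on $x$ and is polynomially small.\qed

\section{Proof of Theorem~\ref{thm:sample}}

Independently of $Z_0,\ldots,Z_n$, draw disjoint subsets $J_1,\ldots,J_N$ of $\{1,\ldots,n\}$, each of size $s_n$, uniformly at random. Grow a tree on each, using independent randomizations. For $z=(x,y)$, let $I_b(x)$ be the set $I(x)$ of tree $b$, and put
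\[
T_b(z)=\frac1{|I_b(x)|}\sum_{j\in I_b(x)}g(z,Z_j),\qquad \bar T(z)=\frac1N\sum_{b=1}^NT_b(z).
\]
Each $J_b$ is uniformly distributed, so \eqref{eq:weights} gives
\[
\sum_{j=1}^nw_j(X_i)\,g(Z_i,Z_j)=\E\{\bar T(Z_i)\mid Z_0,\ldots,Z_n\},\qquad 0\le i\le n .
\]
By Jensen's inequality, it suffices to show that $\E\max_i|\bar T(Z_i)-h(Z_i,X_i)|\le\varepsilon_n$. We do so for each fixed choice of $J_1,\ldots,J_N$.

First fix $z=(x,y)$, and condition on the randomization, the splitting observations and the estimation covariates of tree $b$. By (P2), this determines the leaves, while each estimation response $Y_j$ retains its conditional law given $X_j$. The conditional mean of $T_b(z)$ is thus the average of $h(z,X_j)$ over $j\in I_b(x)$. These $X_j$ lie in the same leaf as $x$, so
\begin{equation}\label{eq:bias}
|\E T_b(z)-h(z,x)|\le L\ell_n .
\end{equation}

Now fix $i$ and condition on $Z_i$. At most one of the sets $J_b$ contains $i$. Every other tree is independent of $Z_i$, so \eqref{eq:bias} applies to it with $z=Z_i$. Since all the quantities lie in $[0,1]$,
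\begin{equation}\label{eq:reuse}
\bigl|\E\{\bar T(Z_i)\mid Z_i\}-h(Z_i,X_i)\bigr|\le L\ell_n+1/N .
\end{equation}
Moreover, given $Z_i$, all $N$ variables $T_b(Z_i)$ are independent, because the sets $J_b\setminus\{i\}$ are disjoint. By Hoeffding's lemma, $M_i=\bar T(Z_i)-\E\{\bar T(Z_i)\mid Z_i\}$ satisfies $\E e^{\pm\lambda M_i}\le e^{\lambda^2/(8N)}$. For $\lambda>0$, Jensen's inequality then yields
\[
\E\max_{0\le i\le n}|M_i|\le\frac1\lambda\log\sum_{i=0}^n\E\bigl(e^{\lambda M_i}+e^{-\lambda M_i}\bigr)\le\frac{\log(2n+2)}\lambda+\frac\lambda{8N}.
\]
Take $\lambda=\{8N\log(2n+2)\}^{1/2}$ and add \eqref{eq:reuse}.\qed

\section{Proof of Theorem~\ref{thm:main}}

\emph{Step 1: the radii.} We show that $\Delta=\max_{0\le i\le n}|\hat R_i-R_i|$ has polynomially small mean. For $r\ge0$, let
\[
e(r)=\E\max_{0\le i\le n}\bigl|\hat F_{X_i}(Y_i,r)-F_{X_i}(Y_i,r)\bigr| .
\]
By Assumption~\ref{ass:lipschitz}, Theorem~\ref{thm:sample} applies to $g\{(x,y),(x',y')\}=\I\{d(y,y')\le r\}$ and gives $e(r)\le\varepsilon_n$.

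A second bound is useful for large $r$. By Assumption~\ref{ass:tail}, all the distance profiles have finite means, and
\[
\sup_x\PP\{d(Y,\omega_0)>r/2\mid X=x\}\le t(r):=2\exp\bigl[-\{r/(2K_0)\}^\nu\bigr].
\]
Outside an event of probability at most $(n+1)t(r)$, all of $Y_0,\ldots,Y_n$ lie within $r/2$ of $\omega_0$. In that case the triangle inequality gives $\hat F_{X_i}(Y_i,r)=1$ and $F_{X_i}(Y_i,r)\ge1-t(r)$ for every $i\le n$. Hence $e(r)\le(n+2)t(r)$.

By Proposition~\ref{prop:elr} and the two bounds, for any $\theta\in(0,1)$,
\[
\E\Delta\le\frac1\beta\int_0^\infty e(r)\,\dl r\le\frac{\varepsilon_n^{1-\theta}(n+2)^\theta}\beta\int_0^\infty t(r)^\theta\,\dl r .
\]
The last integral is finite and $\varepsilon_n$ is polynomially small. For a small enough fixed $\theta$, the right side is therefore polynomially small. Denote it by $\delta_n^2$, with $\delta_n>0$.

\medskip\noindent
\emph{Step 2: the scores.} Recall that $\hat S_0=\sum_jw_j(X_0)\I\{\hat R_j\le\hat R_0\}$. On the event $\{\Delta\le\delta_n\}$, which has probability at least $1-\delta_n$, this lies between $S_-$ and $S_+$, where
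\[
S_\pm=\sum_{j=1}^nw_j(X_0)\,\I\{R_j\le R_0\pm2\delta_n\}.
\]
By Assumption~\ref{ass:score}, Theorem~\ref{thm:sample} applies to
\[
g\{(x,y),(x',y')\}=\I\{R_\beta(y'\mid x')\le R_\beta(y\mid x)\pm2\delta_n\}.
\]
Its term $i=0$ gives $\E|S_\pm-S(R_0\pm2\delta_n\mid X_0)|\le\varepsilon_n$, and so $\E|S_\pm-U_0|\le\varepsilon_n+2L\delta_n$. Consequently,
\begin{equation}\label{eq:score}
\E|\hat S_0-U_0|\le a_n:=2\varepsilon_n+(4L+1)\delta_n ,
\end{equation}
and $a_n$ is polynomially small. Each calibration point is independent of the training sample and may take the role of $Z_0$. Thus $\E|\hat S_i-U_i|\le a_n$ for $n<i\le2n$ as well.

\medskip\noindent
\emph{Step 3: calibration.} If $W$ has a density bounded by one and $\E|W'-W|\le a$, where $a>0$, then
\begin{equation}\label{eq:sign}
\PP\bigl(\I\{W'<0\}\ne\I\{W<0\}\bigr)\le\PP(|W|\le\sqrt a)+\PP(|W'-W|>\sqrt a)\le3\sqrt a .
\end{equation}
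Since $S(\cdot\mid x)$ is continuous, each $U_i$ is uniform on $[0,1]$ given $X_i$. The $U_i$ are therefore independent uniform variables, and $U_0$ is independent of $\mathcal F$. Define the ranks
\[
\hat V=\frac1{n+1}\sum_{i=n+1}^{2n}\I\{\hat S_i<\hat S_0\},\qquad
V=\frac1{n+1}\sum_{i=n+1}^{2n}\I\{U_i<U_0\}.
\]
Step~2 and \eqref{eq:sign}, with $W=U_i-U_0$ and $W'=\hat S_i-\hat S_0$, give $\E|\hat V-V|\le3\sqrt{2a_n}$. Given $U_0$, the variable $(n+1)V$ is binomial with parameters $n$ and $U_0$, so $\E(V-U_0)^2\le1/n$. Hence
\[
\E|\hat V-U_0|\le a_n':=3\sqrt{2a_n}+n^{-1/2}.
\]

The inequality $\hat S_0\le\hat Q_{1-\alpha}$ holds exactly when fewer than $\lceil(1-\alpha)(n+1)\rceil$ calibration scores are strictly below $\hat S_0$, whether or not there are ties. Thus $Y_0\in\hat C_{1-\alpha}(X_0)$ exactly when $\hat V<1-\alpha$. Up to a null set, $Y_0\in C^*_{1-\alpha}(X_0)$ exactly when $U_0<1-\alpha$. By \eqref{eq:sign}, with $W=U_0-(1-\alpha)$ and $W'=\hat V-(1-\alpha)$, the probability in \eqref{eq:oracle} is at most $3\sqrt{a_n'}$, which is polynomially small.

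Finally, $\PP(U_0<1-\alpha\mid\mathcal F)=1-\alpha$. Hence \eqref{eq:main} follows from \eqref{eq:oracle} by Jensen's inequality, and \eqref{eq:validity} follows from \eqref{eq:main} by Markov's inequality.\qed

\end{document}
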